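# Limits of Risk Averse Planning with Total Cost Criteria and Average Value at Risk in MDPs with One, Two, and Three Transient States

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give lower bounds for minimizing the average value at risk (AVaR) of the total cost in a transient Markov Decision Process (MDP). Carpin, Chow and Pavone approximate this problem on an augmented MDP that records the stage and the discretized cost. We show that the resulting exponential dependence on the length of the numerical data is unavoidable, even for models of bounded size. Fix any rational confidence level in $(0,1)$, and let the data and the error tolerance be written in binary. With one transient state, the approximate threshold problem is NP-complete. When the only cycles are self-loops it is PSPACE-complete, already for a robot that must pass two consecutive doors using a bounded number of speeds. With three transient states and a bounded number of actions it is EXPTIME-complete. In the last case we prove, with no complexity assumption, that every deterministic algorithm needs worst-case time at least a fixed power of the size of the augmented MDP.

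## I. Introduction

Risk averse planning is usually carried out by enlarging the state of an MDP until ordinary optimization methods apply. For the AVaR of the total cost, Carpin, Chow and Pavone [1] stop the process after a timeout, track the accrued cost on a grid, and solve linear programs on the augmented model. The timeout grows with the inverse of the absorption probability, and the grid grows with the inverse of the tolerance. Both can be exponential in the number of bits describing the problem.

One may hope to avoid this growth when the MDP is small or simple. The application in [1] is a natural candidate. In that *rapid deployment* scenario a robot crosses a sequence of openings and chooses a speed for each attempt. After a failure it stays where it is. The risk neutral solution for a corridor is immediate: at each door, repeat the speed with the smallest ratio of duration to success probability.

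We show that under AVaR, two doors can simulate any computation in polynomial space. The speeds tried at the first door act as instructions, and the elapsed time acts as memory. The second door penalizes a robot whose elapsed time encodes an illegal configuration. Since the first door may open at any attempt, every step of the computation is subject to this check.

We make three contributions. All hold for each fixed rational confidence level, with the data and the tolerance in binary.

- For a single door, approximating the optimal AVaR is NP-complete, and it stays hard when the timeout of [1] is polynomial.
- For rapid deployment under the assumptions of [1], the problem is PSPACE-complete. Two doors and a bounded number of speeds suffice for hardness.
- If a failure at the first door leaves the robot in one of two random poses, the problem is EXPTIME-complete. With boundedly many actions, its deterministic time complexity on $L$-bit inputs is $2^{\Theta(L)}$, unconditionally. The lower bound also applies to choosing the first action of a near-optimal policy.

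Section II reviews earlier work, and Sections III and IV fix the notation and the problem. Section V proves the lower bounds and Section VI the matching upper bounds. Section VII applies them to the scheme of [1], and Section VIII concludes.

## II. Related Work

The state augmentation approach to AVaR is due to Bäuerle and Ott [3] and rests on the minimization formula of Rockafellar and Uryasev [2]. After [1], exact exponential-time algorithms for nonnegative total costs were given by Piribauer and Baier [4] and by Meggendorfer [5]. Meggendorfer also showed that optimal policies may need exponential memory, and conjectured that the exact problem is EXPTIME-complete [5, Remark 3]. Theorem 2 implies that hardness. Our concern is the stronger question of what remains hard when the answer is approximate and the model has bounded size.

The closest lower bounds concern other objectives. Hitting a prescribed total cost exactly is EXPTIME-hard, as shown through countdown games by Jurdziński, Sproston and Laroussinie [6] and by Haase and Kiefer [7]. Piribauer, Sankur and Baier [8] transferred this to variance-penalized costs. Balaji et al. [9] proved EXPTIME-completeness for finite horizons given in binary. In these reductions the number of states grows with the instance. Like [8], we use a risk criterion to reward hitting a target exactly, but we have no spare states with which to fix the target or to store a program.

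Several ingredients are borrowed. Control states were encoded in the digits of one integer by Arul and Reichert [10] for two-player games. The simulation of bounded space by counters [11] and by token-conserving Petri nets [12] is classical. To keep the gap from becoming doubly exponentially small, we use the interactive proofs of Goldwasser, Kalai and Rothblum [13]. The new ingredients are the two door constructions in Sections V-A and V-C.

## III. Preliminaries

### A. Risk

Throughout, $\tau\in(0,1)$ is a fixed rational number and $\alpha:=1-\tau$. For an integrable random variable $Y$,

$$
\mathrm{AVaR}_\tau(Y)=\min_{s\in\mathbb R}\Big\{s+\frac1\alpha\mathbb E[(Y-s)^+]\Big\},\tag{1}
$$

and the minimum is attained at the $\tau$-quantile of $Y$ [2]. If $Y$ takes values in $\mathbb N=\{0,1,\dots\}$, this quantile is a value that $Y$ takes with positive probability. Eq. (1) also gives

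$$
|\mathrm{AVaR}_\tau(Y)-\mathrm{AVaR}_\tau(Y')|\le \mathbb E|Y-Y'|/\alpha.\tag{2}
$$

### B. Total Cost, Transient Markov Decision Processes

An MDP has finitely many transient states, a cost-free absorbing state $x_M$, finite action sets, transition probabilities $\Pr(y|x,u)$, costs $c(x,u)$, and an initial distribution $\beta$. Policies may be randomized and history dependent. We keep the two assumptions of [1].

**Assumption 1 (Positive costs).** Costs at transient states lie in an interval $[\underline K,\overline K]$ with $\underline K>0$.

**Assumption 2 (Reachability).** Whichever single action is selected at each state, $x_M$ is reachable from all states.

Let $C$ be the total cost. We write $A(\pi)$ for $\mathrm{AVaR}_\tau(C)$ under policy $\pi$, and $A^*:=\min_\pi A(\pi)$.

Rational costs can be scaled to integers, so we take them to be integers. Let $\mu(x)$ be the least expected total cost from $x$. For an integer *budget* $b$, let $V(x,b)$ be the least value of $\mathbb E[(C-b)^+]$ from $x$. Then $V$ is nonincreasing in $b$, $V(x_M,b)=(-b)^+$, and for transient $x$

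$$
V(x,b)=\begin{cases}\mu(x)-b,& b\le0,\\ \min_u\sum_y\Pr(y|x,u)\,V(y,b-c(x,u)),& b>0.\end{cases}\tag{3}
$$

Exchanging the minimizations over $\pi$ and $s$ gives

$$
A^*=\min_{s\in\{0,\dots,S\}}\Big\{s+\frac1\alpha\sum_x\beta(x)V(x,s)\Big\},\qquad S:=\Big\lceil\max_x\mu(x)/\alpha\Big\rceil.\tag{4}
$$

Values $s>S$ can be omitted because $s=0$ already gives at most $S$. By (3) and (4), some deterministic policy is optimal.

Our constructions first use irrational probabilities, which are then rounded.

**Lemma 1 (Rounding).** *Let two MDPs differ only in their transition laws, by at most $\delta$ in total variation at each state and action. Suppose that in both, the expected number of steps to absorption is at most $R$ from every state under every policy. Then the two values of $A(\pi)$ differ by at most $2\delta R^2\overline K/\alpha$ for every $\pi$.*

*Proof.* Couple the two processes so that, while they agree, each step separates them with probability at most $\delta$. They ever separate with probability at most $\delta R$. After separation, each has expected remaining cost at most $R\overline K$. Hence $\mathbb E|C-C'|\le2\delta R^2\overline K$, and (2) applies. ∎

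## IV. Problem Formulation

We study the following decision form of approximation.

> **Approximate risk averse, total cost MDP (Gap-AVaR).** The input is an MDP with rational data satisfying Assumptions 1–2, and rational numbers $r$ and $\varepsilon>0$, all in binary. It is promised that $A^*\le r$ or $A^*\ge r+\varepsilon$. Decide which holds.

Complexity classes are understood in their promise versions. We write $L$ for the length of the whole input, including $\varepsilon$.

In a *deployment instance*, each action at $x$ has a duration, which is its cost, a destination $y\ne x$, and a positive success probability. On success the state becomes $y$, and otherwise it remains $x$. A *door* is a state all of whose actions are of this kind and share one destination. An MDP with one transient state is a single door.

Call an MDP *acyclic* if its transition graph has no directed cycles other than self-loops. A deployment instance satisfies Assumption 2 exactly when it is acyclic, since selecting the actions along a cycle would make $x_M$ unreachable.

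A *two-door corridor with $k$ poses* has transient states $x_1,\dots,x_k$ and $x_*$, with $\beta$ uniform on $x_1,\dots,x_k$.

- An action at $x_i$ leads to $x_*$ with a positive success probability. Otherwise it leads to a uniformly random state among $x_1,\dots,x_k$. The available actions may depend on $i$.
- The state $x_*$ is a door with destination $x_M$.

Every such corridor satisfies Assumption 2. For $k=1$ it is a deployment instance on a path with two edges. For $k=2$ it has three transient states and is no longer a deployment instance.

## V. Reduction Strategy

We choose success probabilities so that, to first order, no speed is better than another. What remains is a small penalty for an attempt that straddles the threshold $s$ in (1). Strict convexity then fixes $s$ at a prescribed integer, and avoiding the penalty becomes an arithmetic problem.

### A. A door that tests the remaining budget

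Let $G$ be a finite set of positive integers with least element $g_0$, and let $0<\lambda\le1/\max G$. Consider a door leading to $x_M$ that has, for each $g\in G$, an action of duration $g$ and failure probability $e^{-\lambda g}$. Write $V(b)$ for its value in (3).

Put $\psi(t):=t/(1-e^{-t})$ and $\psi(0):=1$. One has $0\le(\ln\psi)'\le1$ for $t>0$. The least expected cost is therefore

$$
\mu=\min_{g\in G}\frac{g}{1-e^{-\lambda g}}=\frac{\psi(\lambda g_0)}{\lambda}\ge\frac1\lambda .
$$

Define $\Phi(b):=\mu e^{-\lambda b}$. Let $G^*$ be the set of sums of elements of $G$, with repetitions allowed and with $0\in G^*$.

**Lemma 2 (Budget test).** *For every integer $b$:*

*(a) if $b\in G^*$, then $V(b)=\Phi(b)$;*

*(b) if $b\ge0$ and $b\notin G^*$, then $V(b)\ge(1+\lambda^2/6)\Phi(b)$;*

*(c) $V(b)\le3\Phi(b)$.*

*Proof.* We prove (a) and (b) by induction, starting from $V(0)=\mu=\Phi(0)$. Let $b>0$.

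An action $g>b$ has value $\ell(b)$, where $\ell(t):=g-t+e^{-\lambda g}\mu$. We have $\ell(g)=\Phi(g)$, and $\ell(0)\ge\Phi(0)$ by the definition of $\mu$. On $[0,g]$ the second derivative of $\ell-\Phi$ is at most $-\lambda^2\Phi(g)$. Since $b(g-b)\ge1$ and $\lambda g\le1$,

$$
\ell(b)-\Phi(b)\ge\tfrac12\lambda^2\Phi(g)\,b(g-b)\ge\frac{\lambda^2}{6}\Phi(b).
$$

An action $g\le b$ has value $e^{-\lambda g}V(b-g)$, while $e^{-\lambda g}\Phi(b-g)=\Phi(b)$. A positive $b$ lies in $G^*$ exactly when $b-g\in G^*$ for some $g\le b$. The induction hypothesis now gives (a) and (b).

For (c) with $b\ge0$, let $b'$ be the largest multiple of $g_0$ not exceeding $b$. Then $V(b)\le V(b')=\Phi(b')\le e\,\Phi(b)$. For $b<0$, we have $V(b)=\mu-b\le\mu(1-\lambda b)\le\Phi(b)$. ∎

We next fix the threshold. Given an integer $T\ge2g_0$ and a rational $h\in[1,2]$, choose $\lambda$ to solve

$$
h\,\psi(\lambda g_0)\,e^{-\lambda T}=\alpha.\tag{5}
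$$

As a function of $\lambda$, the logarithm of the left side starts at $\ln h$ and has slope in $[-T,-T/2]$. So there is a unique positive root, which bisection computes in time polynomial in the length of the data and the number of digits required. It satisfies

$$
\ln(1/\alpha)\le\lambda T\le2\ln(2/\alpha).\tag{6}
$$

In particular, $\lambda\max G\le1$ once $T/\max G$ exceeds a constant depending on $\tau$.

Put $F:=T+1/\lambda$. Eq. (5) says that $\Phi(T)/\alpha=1/(h\lambda)$. With $y:=\lambda(T-s)$ it follows that

$$
s+\frac h\alpha\Phi(s)=F+\frac{e^y-1-y}{\lambda}\quad
\begin{cases}=F,& s=T,\\ \ge F+\lambda/3,& s\in\mathbb Z\setminus\{T\}.\end{cases}\tag{7}
$$

The inequality uses $|y|\ge\lambda$ and $\lambda\le1$.

**Theorem 1 (One door).** *Gap-AVaR is NP-hard for a single door, even when $\overline K\le2\underline K$ and all success probabilities are $\Omega(1/L)$.*

*Proof.* We reduce from exact cover of $\{1,\dots,3q\}$ by three-element sets [14]. By adding disjoint triples we may assume that $q$ is large. Let $D:=q+1$ and $W:=D^{3q}$. For each given set $E$, put $W+\sum_{i\in E}D^{i-1}$ in $G$, and let

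$$
T:=qW+\sum_{i=1}^{3q}D^{i-1}<(q+1)W .
$$

A representation of $T$ has at most $q$ summands, so no carries occur in base $D$. Hence $T\in G^*$ exactly when an exact cover exists.

Take $h=1$ in (5). All durations lie in $[W,2W]$, so by (6) the success probabilities are $\Theta(1/q)$. By (4), (7) and Lemma 2, $A^*=F$ if $T\in G^*$, and $A^*\ge F+\lambda/6$ otherwise.

Choose rationals $\varepsilon\in[\lambda/72,\lambda/36]$ and $r\in[F+2\varepsilon,F+3\varepsilon]$. By Lemma 1, rounding the probabilities to polynomially many bits changes $A^*$ by at most $\varepsilon$. The two cases then give $A^*\le r$ and $A^*\ge r+\varepsilon$. ∎

### B. Computation as a vector game

A *vector game* of dimension $m$ and scale $N$ consists of a vector $z_0\in\mathbb N^m$ and $k$ nonempty lists of moves in $\mathbb Z^m$. We require $\|z_0\|_1\le N$. Every move $\Delta$ has coordinate sum zero and $\|\Delta\|_1\le N$.

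In round $j=1,2,\dots$, one of the lists is drawn uniformly and independently and is shown to a player. The player selects a move $\Delta_j$ from it, and $z_j:=z_{j-1}+\Delta_j$. The *foul time* $\sigma$ is the first $j$ at which $z_j$ has a negative coordinate, with $\sigma=\infty$ if there is none.

We use the following published result.

**Fact (Goldwasser, Kalai and Rothblum [13]).** *Every language in P has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$, whose verifier runs in polynomial time and logarithmic space, with one-way access to its coins and to the prover's messages.*

**Lemma 3 (Simulation).** *Suppose that either (i) $k=1$ and the language $\mathcal L$ is decidable in linear space, or (ii) $k=2$ and $\mathcal L$ is decidable in time $2^{O(|w|)}$. From a word $w$ one can compute in polynomial time a vector game of scale $N=2^{\Theta(|w|)}$, whose dimension and number of moves depend only on $\mathcal L$, such that:*

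- *if $w\in\mathcal L$, some strategy never fouls;*
- *if $w\notin\mathcal L$, every strategy has $\Pr[\sigma\le N]\ge1/2$.*

*Proof.* We first obtain a one-tape Turing machine that uses $O(|w|)$ cells and always halts within $2^{O(|w|)}$ steps. It may toss visible fair coins and request bits from the player. If $w\in\mathcal L$, the player can force acceptance. Otherwise the machine rejects with probability at least $1/2$ against every player.

In case (i) we take the decider, which needs no coins. In case (ii), padding $w$ to length $2^{a|w|}$, for a suitable constant $a$, gives a language in P. We simulate its verifier from the Fact. The padding is never written down, since the position of the input head takes only $O(|w|)$ bits.

Next we simulate the tape by three counters, as in [11]. Two counters hold the halves of the tape as integers, and the third serves to multiply and divide by the alphabet size. This gives a fixed program of increments, decrements, zero tests and jumps, in which $w$ affects only the initial counter values. It halts within $2^{O(|w|)}$ steps, and its counters stay in $[0,M]$ for some $M=2^{O(|w|)}$.

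We modify the program as follows.

- An instruction is *legal* if it starts from the current control state and leaves all counters in $[0,M]$.
- The zero branch of a test becomes "add $M$, then subtract $M$", and the nonzero branch becomes "subtract 1, then add 1". Only the correct branch is legal.
- The accepting state enters an endless loop, and the rejecting state has no outgoing instruction.
- Intermediate control states are inserted so that every instruction changes the control state.

The two outcomes of a coin toss go in lists 1 and 2, respectively. All other instructions go in every list. The lists drawn in rounds without a coin toss are independent of the machine's coins, so they do not help the player.

Finally, represent a configuration by the indicator vector of its control state, followed by $v$ and $M-v$ for each counter value $v$. Each instruction adds a fixed vector with coordinate sum zero and norm at most $2M+2$. From a valid configuration, it is legal exactly when the resulting vector is nonnegative. In particular, an instruction from the wrong control state produces an entry $-1$.

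Choose $N=2^{\Theta(|w|)}$ larger than $3M+2$ and than the halting time of the modified program. An accepting computation can be continued legally forever. A rejecting one forces a foul by round $N$. ∎

### C. Embedding the game in a corridor

In this subsection implied constants depend only on $\tau$ and $m$, and $N$ exceeds a constant depending on them. The latter can be arranged in Lemma 3 by increasing $N$. Define

$$
D:=4N^2,\qquad W:=D^m,\qquad \langle z\rangle:=\sum_{i=1}^m z(i)D^{i-1},\qquad T:=N^2W+\langle z_0\rangle .
$$

The second door is that of Section V-A, with

$$
G:=\{W\}\cup\{W+D^{i-1}:1\le i\le m\}
$$

and with $\lambda$ given by (5) for $h:=N/(N-1)$.

At pose $x_i$, each move $\Delta$ in list $i$ gives an action with duration and success probability

$$
c_\Delta:=W-\langle\Delta\rangle,\qquad p_\Delta:=N\big(1-e^{-\lambda c_\Delta}\big).\tag{8}
$$

All durations lie in $[3W/4,5W/4]$. By (6), $\lambda W=\Theta(N^{-2})$. Thus $p_\Delta=\Theta(1/N)$ is a probability, Lemma 2 applies, and $T$ and $1/\lambda$ are $N^{O(1)}$.

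The attempts at the first door form a play of the game, with the poses as the lists drawn. Let $J$ be the index of the successful attempt and $\theta_j$ the total duration of the first $j$ attempts. Then

$$
T-\theta_j=(N^2-j)W+\langle z_j\rangle.\tag{9}
$$

Put $j_0:=\lfloor N^2/4\rfloor$. We have $N\le j_0\le N^2-N$, and $\theta_j\le T/2$ for $j\le j_0$.

**Lemma 4 (The budget reveals a foul).** *Let $j\le j_0$. If $j<\sigma$, then $T-\theta_j\in G^*$. If $j=\sigma$, then $T-\theta_j\notin G^*$.*

*Proof.* If $j<\sigma$, then $z_j\ge0$ and $\|z_j\|_1=\|z_0\|_1\le N$. By (9),

$$
T-\theta_j=\sum_i z_j(i)\,(W+D^{i-1})+(N^2-j-\|z_j\|_1)\,W,
$$

and all coefficients are nonnegative.

Now let $j=\sigma$, so that $\|z_j\|_1\le2N$. Suppose that a representation of $T-\theta_j$ uses $n_i$ copies of $W+D^{i-1}$. Since $T<(N^2+1)W$, each $n_i$ is at most $N^2$. Reducing (9) modulo $W$ gives

$$
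\sum_{i=1}^m\big(n_i-z_j(i)\big)D^{i-1}\equiv0\pmod{D^m}.
$$

Each coefficient has absolute value at most $N^2+2N<D$. Reducing successively modulo $D,D^2,\dots,D^m$ shows that all of them vanish. This is impossible, because $z_j$ has a negative coordinate. ∎

The probabilities (8) ensure that no policy can gain at the first door what it loses at the second.

**Lemma 5 (Neutrality of the first door).** *Under every policy,*

$$
\mathbb E[e^{\lambda\theta_J}]=h\qquad\text{and}\qquad \mathbb E[e^{\lambda\theta_J};\,J>j_0]\le e^{-\Omega(N)}.
$$

*Proof.* For an action with duration $c$ and success probability $p$, (8) and $h-1=h/N$ give

$$
e^{\lambda c}\big(p+(1-p)h\big)=e^{\lambda c}\,h\,(1-p/N)=h.
$$

Conditioning on each successive attempt, we obtain for every $j$

$$
\mathbb E[e^{\lambda\theta_J};\,J\le j]+h\,\mathbb E[e^{\lambda\theta_j};\,J>j]=h.\tag{10}
$$

Moreover,

$$
(1-p)e^{\lambda c}=1-(N-1)(e^{\lambda c}-1)\le1-\Omega(1/N).
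$$

So the second term of (10) is at most $h\,e^{-\Omega(j/N)}$. Letting $j\to\infty$ proves the first claim. Subtracting (10) at $j=j_0$ from that identity proves the second. ∎

A policy $\pi$ defines a strategy in the game: present it with the history in which all attempts fail and the poses are the lists drawn. Let $\varphi(\pi)$ be the probability of $\sigma\le N$ under that strategy.

**Lemma 6 (Risk of a policy).** *If some strategy never fouls, then $A^*\le F+e^{-\Omega(N)}$. In any case, every policy satisfies*

$$
A(\pi)\ge F+\Omega(\lambda/N)\,\varphi(\pi)-e^{-\Omega(N)}.
$$

*Proof.* Let $f(s):=s+\mathbb E[(C-s)^+]/\alpha$. Conditioning on the arrival at $x_*$ gives

$$
f(s)\ge s+\frac1\alpha\mathbb E[V(s-\theta_J)],\tag{11}
$$

with equality if the policy continues optimally for $s$. Note that $\Phi(s-\theta_J)=\Phi(s)e^{\lambda\theta_J}$ and that $\Phi(s)\le\mu=N^{O(1)}$ for $s\ge0$.

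For the first claim, follow the strategy that never fouls, and at $x_*$ continue optimally for $s=T$. On $\{J\le j_0\}$, Lemmas 4 and 2(a) give $V(T-\theta_J)=\Phi(T-\theta_J)$. On the complement we use Lemma 2(c). By Lemma 5 and (7),

$$
A^*\le f(T)\le T+\frac{\Phi(T)}{\alpha}\big(h+2e^{-\Omega(N)}\big)\le F+e^{-\Omega(N)}.
$$

For the second claim it suffices to bound $f(s)$ for each $s\in\mathbb N$.

*Case $s<T/2$.* Here $V(s-\theta_J)\ge V(s)\ge\Phi(s)$. By (6), $y=\lambda(T-s)$ lies between two positive constants. Since $1/h=1-1/N$,

$$
f(s)\ge s+\frac{\Phi(s)}\alpha=F+\frac{e^y-1-y-e^y/N}{\lambda}\ge F+\Omega(1/\lambda).
$$

*Case $s\ge T/2$, $s\ne T$.* On $\{J\le j_0\}$ the budget $s-\theta_J$ is nonnegative, so $V\ge\Phi$ there. Discard the complementary event in (11). By Lemma 5 and (7),

$$
f(s)\ge s+\frac{\Phi(s)}\alpha\big(h-e^{-\Omega(N)}\big)\ge F+\frac\lambda3-e^{-\Omega(N)}.
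$$

*Case $s=T$.* We argue as in the previous case. In addition, on the event $\{J=\sigma\le N\}$, Lemmas 4 and 2(b) show that $V(T-\theta_J)$ exceeds $\Phi(T-\theta_J)$ by at least $\lambda^2\Phi(T)/6$. Therefore

$$
f(T)\ge F+\frac{\lambda}{6h}\Pr[J=\sigma\le N]-e^{-\Omega(N)}.
$$

Consider a history of the game that ends with its first foul in round $j\le N$. In the MDP, the probability of this history together with $J=j$ equals its probability in the game times

$$
p_{\Delta_j}\prod_{i<j}(1-p_{\Delta_i}).
$$

This factor is $\Omega(1/N)$, because every $p_\Delta$ is $\Theta(1/N)$. Summing over such histories gives $\Pr[J=\sigma\le N]\ge\Omega(1/N)\varphi(\pi)$, which completes the proof. ∎

We can now prove the main results.

**Theorem 2 (Two doors).** *There is an absolute constant $a_0$ such that, on two-door corridors with at most $a_0$ actions per state and $\overline K\le2\underline K$, Gap-AVaR is PSPACE-hard with one pose and EXPTIME-hard with two poses.*

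*Proof.* Let $\mathcal L$ and $k$ be as in Lemma 3, and build the corridor for the game of a word $w$. The number of actions depends only on $\mathcal L$. Set $\varepsilon:=1/(N^2T)$. By (6), $\varepsilon=o(\lambda/N)$, while $e^{-\Omega(N)}=o(\varepsilon)$.

The expected number of steps to absorption is $O(N^2)$ under every policy. By Lemma 1, we may round the success probabilities to $O(\log N)$ bits while changing every $A(\pi)$ by at most $\varepsilon$. For large $N$, Lemma 6 then gives, in the rounded corridor,

$$
\begin{aligned}
A^*&\le F+2\varepsilon&&\text{if some strategy never fouls},\\
A(\pi)&\ge F+5\varepsilon&&\text{whenever }\varphi(\pi)\ge1/6 .
\end{aligned}\tag{12}
$$

Choose $r\in[F+2\varepsilon,F+3\varepsilon]$ with $O(\log N)$ bits. By Lemma 3 and (12), this is a polynomial-time reduction from $\mathcal L$ to Gap-AVaR. Its output has length

$$
L=O(\log N)=O(|w|).\tag{13}
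$$

By padding, some PSPACE-hard language is decidable in linear space, and some EXPTIME-hard language is decidable in time $2^{O(|w|)}$. We apply the reduction to one fixed language of each kind. ∎

**Theorem 3 (Unconditional time bound).** *For a suitable absolute constant $a_0$, there is $\kappa>0$ such that no deterministic algorithm with running time $O(2^{\kappa L})$ performs any one of the following tasks on all two-pose corridors with at most $a_0$ actions per state:*

*(a) solving Gap-AVaR;*

*(b) computing $A^*$ within $\varepsilon$;*

*(c) computing the distribution of the first action of some policy $\pi$ with $A(\pi)\le A^*+\varepsilon$.*

*On one-pose corridors with at most $a_0$ actions per state, tasks (b) and (c) are PSPACE-hard.*

*Proof.* By the time hierarchy theorem [15], some language $\mathcal L$ is decidable in time $2^{O(|w|)}$ but not in time $O(2^{|w|})$. We enlarge $a_0$ to cover the finitely many programs used in this proof. By (13), an algorithm for (a) with small enough $\kappa$ would decide $\mathcal L$ in time $O(2^{|w|})$, a contradiction. An algorithm for (b), run with tolerance $\varepsilon/3$, solves (a).

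For (c), take the programs of Lemma 3 for $\mathcal L$ and for its complement, on separate counters and with a common $M$. Add a start state with two instructions, present in all lists, one leading to each program. Exactly one of these instructions is *correct*, in that $w$ belongs to the corresponding language.

After the correct instruction, the player can avoid fouls forever. After any other first move, a foul occurs by round $N$ with probability at least $1/2$. So a policy that begins correctly with probability at most $2/3$ has $\varphi(\pi)\ge1/6$. By (12), it is not within $\varepsilon$ of optimal. The output of (c) therefore determines whether $w\in\mathcal L$.

The same arguments with $k=1$ and a PSPACE-hard language prove the last statement. ∎

## VI. Solution Algorithms

We now match the lower bounds. Part (c) below is essentially known [4], [5], and is included for completeness.

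**Theorem 4 (Upper bounds).** *Gap-AVaR is*

*(a) in NP for MDPs with one transient state;*

*(b) in PSPACE for acyclic MDPs, and so for all deployment instances satisfying Assumption 2;*

*(c) in EXPTIME in general, and solvable in time $2^{O(L)}$ when the numbers of states and actions are bounded.*

*Proof.* (a) Let action $u$ have duration $c_u$ and success probability $p_u$, so that $\mu=\min_u c_u/p_u$. We claim that

$$
A^*=\min_{n_u\in\mathbb N}\Big\{\sum_u n_uc_u+\frac\mu\alpha\prod_u(1-p_u)^{n_u}\Big\}.\tag{14}
$$

For "$\le$", try each action $u$ exactly $n_u$ times, then act risk neutrally, and take $s=\sum_un_uc_u$ in (1).

For "$\ge$", a deterministic optimal policy is a sequence of actions. The $\tau$-quantile $s$ of its cost is the duration of some prefix of this sequence. Then $\mathbb E[(C-s)^+]$ is at least $\mu$ times the probability that the whole prefix fails. This proves (14).

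A minimizer in (14) has $n_u\le S$, so it has polynomial length. Given such a vector, the expression in braces can be evaluated within $\varepsilon/4$ in polynomial time by repeated squaring with rounding. We accept if the result is at most $r+\varepsilon/2$.

(c) Let $\delta:=\alpha\varepsilon/(2S)$. Define $\widetilde V$ by (3), rounding up to a multiple of $\delta$ whenever $b>0$. Each step lowers the budget by at least one, so $0\le\widetilde V(x,b)-V(x,b)\le b\delta$ for $0\le b\le S$. Using $\widetilde V$ in (4) thus gives $A^*$ within $\varepsilon/2$.

The values $\mu(x)$ are computed by linear programming, and all numbers involved have polynomial length. The running time is $S\cdot\mathrm{poly}(L)$. For bounded numbers of states and actions, $\mu$ solves a linear system of bounded dimension, so $S=2^{O(L)}$.

(b) We compute the same values $\widetilde V(x,b)$ without storing the table. Order the states topologically, and suppose we have a subroutine for $\widetilde V(y,\cdot)$ for all $y$ after $x$.

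Define a directed graph on pairs $(b,v)$. Its sources are the pairs $(b,\mu(x)-b)$ with $-\overline K<b\le0$. For each action $u$ with $0<b+c(x,u)\le S$, there is an edge from $(b,v)$ to

$$
\Big(b+c(x,u),\ \Big\lceil\Pr(x|x,u)\,v+\sum_{y\ne x}\Pr(y|x,u)\,\widetilde V(y,b)\Big\rceil_\delta\Big),
$$

where $\lceil\cdot\rceil_\delta$ rounds up to a multiple of $\delta$. This update is nondecreasing in $v$. By induction on $b$, the least $v$ for which $(b,v)$ is reachable from a source is $\widetilde V(x,b)$.

All reachable values satisfy $0\le v\le\max_y\mu(y)+\overline K+S\delta$, so the vertices have polynomial length. By Savitch's algorithm [15], reachability can be decided in polynomial space plus the space for one call to the subroutine. We find the least $v$ by enumeration. The space adds up over at most as many levels as there are states, so it remains polynomial. Enumerating $s$ in (4) completes the algorithm. ∎

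Theorems 1, 2 and 4 together give the following classification.

| Class of MDPs | Gap-AVaR | Hard already for |
|---|---|---|
| One transient state | NP-complete | one door, success probabilities $\Omega(1/L)$ |
| Acyclic | PSPACE-complete | two doors, at most $a_0$ speeds each |
| General | EXPTIME-complete | three transient states, at most $a_0$ actions each |

## VII. Implications for the Timeout and the Cost Grid

Let $n$ be the number of states, and let $\gamma$ be the least positive probability of a simple path to $x_M$ over all selections of actions. The analysis in [1] bounds the error of a timeout $d$ by

$$
\frac{n\overline K}{\alpha\gamma}(1-\gamma)^{\lfloor(d+1)/n\rfloor},
$$

and the error of a cost grid with step $\zeta\le\underline K$ by $d\zeta$. For an error $O(\varepsilon)$ one therefore takes

$$
d=O\Big(\frac n\gamma\log\Big(2+\frac{n\overline K}{\gamma\varepsilon}\Big)\Big),\qquad\zeta=\min\{\underline K,\varepsilon/d\}.
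$$

The augmented MDP then has $\Sigma=O(nd^2\overline K/\zeta)$ states. Scanning $s$ over the grid takes time polynomial in $\Sigma$ and $L$.

On corridors of bounded size, $\Sigma=2^{O(L)}$. Theorem 3 thus gives a constant $\kappa'>0$ for which **no deterministic algorithm approximates $A^*$ within $\varepsilon$ in time $\mathrm{poly}(L)\,\Sigma^{\kappa'}$, or in time $\mathrm{poly}(L)\,\varepsilon^{-\kappa'}$**. In the worst case, the running time of [1] can be improved only polynomially. This covers adaptive grids, other timeouts, and methods that do not augment the state at all.

A short timeout does not remove the difficulty. In Theorem 1, $1/\gamma=O(L)$, so $d$ is polynomial. Unless P = NP, no algorithm runs in time $\mathrm{poly}(L,d)$, even for one door.

These bounds use tolerances that are exponentially small in $L$. They do not exclude algorithms whose running time is polynomial in $L$ and in the inverse of the relative error. The constants $a_0$ and $\kappa$ come from generic simulations, and we have not tried to optimize them.

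## VIII. Conclusions

We have determined the complexity of approximating the optimal AVaR of the total cost, with binary data and tolerance, for one transient state, for acyclic MDPs, and for three or more transient states. The difficulty does not require a large map. It lies in the elapsed time, which a risk averse policy must track and which can store the configuration of a machine.

Two questions remain open. For two transient states that can reach each other, our results place the problem between PSPACE-hardness and membership in EXPTIME. It would also be useful to know the least number of speeds for which the two-door corridor is hard.
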